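# THE NUMBER OF TRAINING POINTS FOR RESPONSE SURFACES OVER ACTIVE SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an $L$-Lipschitz function of $m$ independent standard Gaussian parameters, and let $\lambda_1\ge\cdots\ge\lambda_m$, with sum at most $L^2$, bound the eigenvalues that define its active subspaces. The problem is to construct a response surface with mean squared error $\epsilon$ from few evaluations of $f$ and $\nabla f$.

We show that the worst-case number of evaluations is the exponential of an explicit entropy of the ratios $\lambda_j/\epsilon$. This holds up to an arbitrarily small relative error in the exponent and a factor polynomial in $kL^2/\epsilon$, where $k$ is a subspace dimension whose discarded eigenvalues are small compared with $\epsilon$. The lower bound covers all adaptive randomized algorithms, even those that are given an active subspace. The upper bound is attained over a subspace computed by random sampling. For $\lambda_j=j^{-2}$ and $m\gg\epsilon^{-1/2}$, the number of evaluations is $\exp\big((\pi^2/2+o(1))\,\epsilon^{-1/2}\big)$.

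**Key words.** active subspaces, response surfaces, randomized algorithms, lower bounds, entropy

**AMS subject classification.** 41A46, 41A63, 60G15, 65C05, 65D15, 65Y20

## 1. Introduction

An active subspace of $f:\mathbb R^m\to\mathbb R$ is spanned by $k$ dominant eigenvectors of
$$E(f)\equiv\int_{\mathbb R^m}\nabla f(\mathbf x)\,(\nabla f(\mathbf x))^T\rho(\mathbf x)\,d\mathbf x ,$$
where $\rho$ is the density of the parameters [5]. Replacing $f$ by a response surface takes two stages. Gradient samples determine the subspace, and values of $f$ at training points determine a surface over it.

Holodnak, Ipsen and Smith [8] bound the cost of the first stage in terms of the intrinsic dimension of $E(f)$. They stress that the second stage is decisive for accuracy, but its error enters their analysis as an assumed constant. Their experiments show a large imbalance between the two stages: 100 gradients identify a subspace of dimension 10, while the sparse grid over this subspace has 171,425 points.

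We ask how much of this imbalance is unavoidable. Given the eigenvalues, how many training points does the best possible construction need?

### 1.1. Our contributions

All results are for Gaussian parameters and Lipschitz functions (Assumptions 1.1), and they concern the worst case.

1. A lower bound (Theorem 3.2) on the number of evaluations, for every spectrum compatible with the Lipschitz constant. It allows adaptive and randomized points, derivatives of all orders, and arbitrary response surfaces.
2. An upper bound (Theorem 3.3) with the same leading exponent, when the discarded eigenvalues are small. It does not depend on $m$, and the eigenvectors need not be known.
3. Exact asymptotics for the logarithm of the cost under algebraic and geometric eigenvalue decay (Corollary 4.1).

### 1.2. Outline

Section 2 reviews existing bounds. Section 3 states the new bounds, and Section 4 applies them to two families of spectra. Section 5 discusses their limitations. The proofs of the two theorems are in Appendices A–C.

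### 1.3. Assumptions and Notation

In every dimension, $\rho$ is the standard Gaussian density and $\|u\|^2\equiv\int u^2\rho$. The Euclidean and spectral norms are $\|\cdot\|_2$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the Löwner order. Expectation is $\mathbb E$, and $x_+\equiv\max\{x,0\}$. A constant $C_\eta$ depends only on $\eta$, and may change from line to line.

**Assumptions 1.1.** *The parameters are independent $\mathcal N(0,1)$ variables. The numbers $\lambda_1\ge\cdots\ge\lambda_m\ge0$, $L$ and $\epsilon$ satisfy*
$$\lambda_1+\cdots+\lambda_m\le L^2,\qquad 0<\epsilon\le L^2 .$$
*The class $\mathcal F$ consists of all continuously differentiable $f:\mathbb R^m\to\mathbb R$ such that $\|\nabla f(\mathbf x)\|_2\le L$ for all $\mathbf x$, and the $j$th largest eigenvalue of $E(f)$ is at most $\lambda_j$ for all $j$.*

The condition on the sum holds automatically for the eigenvalues of $E(f)$, whenever $f$ is $L$-Lipschitz.

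An *evaluation* at $\mathbf x$ returns $f(\mathbf x)$ and $\nabla f(\mathbf x)$. An *algorithm* knows $L$ and the $\lambda_j$. It chooses its points using random numbers and earlier answers, and returns any square integrable $h:\mathbb R^m\to\mathbb R$. We write $N(\epsilon)$ for the smallest $N$ such that some algorithm with at most $N$ evaluations achieves
$$\mathbb E\,\|f-h\|^2\le\epsilon\qquad\text{for all } f\in\mathcal F .$$
Since $\mathcal F$ contains all constants, $N(\epsilon)\ge1$.

## 2. Review of existing bounds

### 2.1. Active subspaces

Suppose that the $\lambda_j$ are the eigenvalues of $E(f)$. For Gaussian parameters, [8, Theorem 2.8], which restates a result of [5], bounds the root mean squared error by
$$\Big(1+\frac1{\sqrt{n_2}}\Big)\Big(\sin\vartheta\,\sqrt{\lambda_1+\cdots+\lambda_k}+\sqrt{\lambda_{k+1}+\cdots+\lambda_m}\Big)+\sqrt{c_2}.\tag{2.1}$$
Here $\vartheta$ is the angle between the computed and the ideal subspace, and $n_2$ is the number of inactive samples per training point. The constant $c_2$ is an assumed bound on the squared interpolation error.

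The angle is controlled in [8, Theorem 3.1] and [9]. Lam, Zahm, Marzouk and Willcox [12] remove the need for an eigenvalue gap. Nobile, Raviola and Tempone [15] fit polynomials over active subspaces by weighted least squares. These are upper bounds for particular methods. We know of no earlier result that determines, from the eigenvalues, the cost of making $c_2$ small.

### 2.2. Related approximation problems

Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis [7] determine, up to a constant factor in the exponent, how many random features are needed to approximate all Lipschitz functions on a cube. They also sketch a Gaussian version. Their class is isotropic. Lanthaler [13] bounds from below the metric entropy of Lipschitz functionals whose inputs have a decaying covariance.

Adcock, Griebel and Maier [1] determine the exact worst-case error of adaptive linear measurements on the unit ball of a weighted Gaussian Sobolev space. That ball is a single ellipsoid, with no bound on the Lipschitz constant. In contrast, $\mathcal F$ imposes a Lipschitz bound together with one constraint per eigenvalue, in unknown directions.

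Khartov and Limar [11] analyse the average-case complexity of Gaussian random fields with squared exponential covariance. We use these fields, and also the idea of treating covariance eigenvalues as probabilities [14]. The sample paths do not belong to $\mathcal F$. The main work in our lower bound is to move them into $\mathcal F$ without changing the leading exponent, and without letting an evaluation reveal too much.

## 3. Matching bounds on the number of evaluations

### 3.1. The entropy of a spectrum

**Definition 3.1.** *For $t\ge0$ let $\mu\ge0$ solve $\mu(1+\mu)=t$, and set*
$$s(t)\equiv(1+\mu)\ln(1+\mu)-\mu\ln\mu,\qquad s(0)\equiv0 .$$
*For $1\le k\le m$ define*
$$H_k(\epsilon)\equiv\sum_{j=1}^k s\Big(\frac{\lambda_j}{\epsilon}\Big),\qquad \ell\equiv1+\ln\frac{kL^2}{\epsilon}.$$

Thus $s(t)$ is the entropy of the geometric distribution with variance $t$. It behaves like $\frac12\ln t$ for large $t$, and like $t\ln(1/t)$ for small $t$.

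### 3.2. The lower bound

**Theorem 3.2.** *Suppose that*

1. *Assumptions 1.1 hold.*
2. *$1\le k\le m$ and $0<\eta<1$.*

*Then*
$$\ln N(\epsilon)\ \ge\ (1-\eta)\,H_k(\epsilon)-C_\eta\,\ell .$$
*The bound remains valid if the algorithm is told that $f$ depends only on $x_1,\dots,x_k$ and satisfies $E(f)\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, and if each evaluation returns all derivatives of $f$.*

*Proof.* See Appendix B. ∎

### 3.3. The upper bound

Algorithm 1 has the same two stages as the method in [8], and uses $n_2=1$. It replaces sparse grid interpolation by approximation in a space adapted to the eigenvalues. The sampling density is that of [4], also used in [15]. The repeated correction follows [19].

---

**Algorithm 1.** Constructing a response surface over an approximate active subspace

**Input:** $f$, the bounds $\lambda_j$ and $L$, and $\epsilon,\eta,k$.

1. Sample $n_1=\lceil(2kL^2/(\eta\epsilon))^2\rceil$ independent points $\mathbf x_i$ from $\rho$, and form $\widehat E=\frac1{n_1}\sum_i\nabla f(\mathbf x_i)(\nabla f(\mathbf x_i))^T$. Let $(\widehat V_1\ \widehat V_2)$ be an orthogonal eigenvector matrix, where $\widehat V_1$ belongs to the $k$ largest eigenvalues.
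2. Set $\epsilon_0=(1-4\eta)\epsilon$ and $t_j=(\lambda_j+\eta\epsilon/k)/\epsilon_0$. Let $u_1,\dots,u_D$ be an orthonormal basis of the space $\mathcal U$ in Lemma C.1, and set $\kappa=\frac1D\sum_r u_r^2$.
3. Set $h$ equal to the constant $f(\mathbf x_0)$, where $\mathbf x_0$ is a new sample from $\rho$.
4. Repeat $1+\lceil\ln(2L^2/\epsilon)\rceil$ times: independently sample $T=\lceil D/\eta\rceil$ training points $\mathbf y_i\in\mathbb R^k$ from $\kappa\rho$ and vectors $\mathbf z_i\in\mathbb R^{m-k}$ from $\rho$, and update
$$h\leftarrow h+\frac1T\sum_{i=1}^T\frac{f(\widehat V_1\mathbf y_i+\widehat V_2\mathbf z_i)-h(\mathbf y_i)}{\kappa(\mathbf y_i)}\sum_{r=1}^Du_r(\mathbf y_i)\,u_r .$$

**Output:** The response surface $h(\widehat V_1^T\mathbf x)$.

---

**Theorem 3.3.** *Suppose that*

1. *Assumptions 1.1 hold.*
2. *$1\le k\le m$ and $0<\eta\le1/8$.*
3. *The discarded eigenvalues satisfy $\lambda_{k+1}+\cdots+\lambda_m\le\eta\,\epsilon$.*

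*Then Algorithm 1 has expected mean squared error at most $\epsilon$ for every $f\in\mathcal F$. Its number of evaluations $N$ satisfies*
$$\ln N(\epsilon)\le\ln N\le(1+12\eta)\,H_k(\epsilon)+C_\eta\,\ell .$$

*Proof.* See Appendix C. ∎

**Remark 3.4.** The two theorems have the following consequences for the method in [8].

1. The functions in Theorem 3.2 depend on $k$ known variables. For them the subspace error in (2.1) vanishes, and only $c_2$ remains. Hence Theorem 3.2 limits every interpolation method and every choice of training points.
2. The cost $n_1$ of finding the subspace is absorbed in the term $C_\eta\ell$. If $H_k(\epsilon)\gg\ell$, no improvement of the sampling bound in [8, Theorem 3.1] can change the leading exponent of the total cost.
3. In the same regime, derivatives at the training points and adaptive choice of these points do not reduce the leading exponent. Nor do surfaces that depend on all $m$ parameters.

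## 4. Two specific spectra

**Corollary 4.1.** *Fix an infinite sequence $\lambda_j$ as below and $L^2\ge\sum_{j\ge1}\lambda_j$. Let $\epsilon\to0$, with $m$ allowed to depend on $\epsilon$.*

1. *If $\lambda_j=j^{-a}$ with $a>1$, and $m\,\epsilon^{1/a}\to\infty$, then*
$$\ln N(\epsilon)\sim K_a\,\epsilon^{-1/a},\qquad K_a\equiv\int_0^1x^{-1/a}(1-x)^{2/a-2}\ln\frac1x\,dx .$$
*In particular, $K_2=\pi^2/2$.*
2. *If $\lambda_j=e^{-b(j-1)}$ with $b>0$, and $m\ge b^{-1}\ln(1/\epsilon)$, then*
$$\ln N(\epsilon)\sim\frac{\ln^2(1/\epsilon)}{4b}.$$

*Proof.* Fix $\eta\le1/8$. Let $k'$ be the first index with $\sum_{j>k'}\lambda_j\le\eta\epsilon$, and set $k=\min\{m,k'\}$. In both cases $\ell=O(\ln(1/\epsilon))$.

In the first case $k'$ has order $\epsilon^{-1/(a-1)}$, so $k\epsilon^{1/a}\to\infty$. The function $s(x^{-a})$ is decreasing and integrable on $(0,\infty)$. Riemann sums and Lemma A.1 give
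$$\epsilon^{1/a}H_k(\epsilon)\to\int_0^\infty s(x^{-a})\,dx=\int_0^\infty t^{-1/a}s'(t)\,dt=\int_0^\infty\frac{\ln(1+1/\mu)}{(\mu(1+\mu))^{1/a}}\,d\mu .$$
The substitution $x=\mu/(1+\mu)$ turns this into $K_a$. Expanding $1/(1-x)$ gives $K_2=\sum_{n\ge0}(n+\frac12)^{-2}=\pi^2/2$.

In the second case $k=b^{-1}\ln(1/\epsilon)+O(1)$. Since $s(t)=\frac12\ln t+O(1)$ for $t\ge1$, we get $H_k(\epsilon)=\ln^2(1/\epsilon)/(4b)+O(\ln(1/\epsilon))$.

Now apply both theorems and let $\eta\to0$. ∎

For $\lambda_j=j^{-2}$ and $m\gg1/\epsilon$, the bound (2.1) requires $k$ to be at least of order $1/\epsilon$. Even two points per active direction then give a tensor grid with $2^{\Omega(1/\epsilon)}$ points. Corollary 4.1 lowers the exponent to $\frac{\pi^2}2\epsilon^{-1/2}$, and shows that it cannot be lowered further.

If $1/(1-e^{-b})=\pi^2/6$, the spectra $j^{-2}$ and $e^{-b(j-1)}$ have the same largest eigenvalue and the same intrinsic dimension. Their costs differ superpolynomially. Thus the intrinsic dimension, which controls the first stage in [8], does not control the second.

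## 5. Conclusions

For Lipschitz functions of Gaussian parameters, the entropy $H_k(\epsilon)$ determines the worst-case cost of a response surface to leading order in the exponent, provided the discarded eigenvalues are small and $H_k(\epsilon)\gg\ell$.

The results have three limitations. First, the constant $C_\eta$ in Theorem 3.2 is large, of size $\exp(O(\eta^{-6}))$, so the bound gives no practical count for $k=10$. Second, we count evaluations and ignore the work of computing a basis for $\mathcal U$. Third, functions with more smoothness, such as the test problem in [8], may be much cheaper than the worst case.

## Appendix A. Auxiliary results

### A.1. The entropy

For $t>0$, with $\mu$ as in Definition 3.1, set $\nu\equiv1+2\mu=\sqrt{1+4t}$ and $\beta\equiv\ln(1+1/\mu)$. Then
$$s(t)=\ln(1+\mu)+\beta\mu,\qquad \beta\mu\le1,\qquad \mu\le t .$$

**Lemma A.1.** *The function $s$ is increasing and concave, with $s'=\beta/\nu$. Moreover,*

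1. *$s(t)\le2\ell$ for $t\le L^2/\epsilon$, and $k\,s(1/k)\le2\ell$.*
2. *$\beta^2t\le3\ell\,s(t)$ for $t\ge1/k$.*

*Proof.* We have $ds/d\mu=\beta$ and $d\mu/dt=1/\nu$, and $\beta/\nu$ decreases with $t$. From $\mu\le t$ follows $s(t)\le\ln(1+t)+t\ln(1+1/t)$, which gives item 1.

For $t\ge1/k$ we have $1/\mu=(1+\mu)/t\le k+1$, so $\beta\le\ln(k+2)\le2\ell$. Hence $\beta^2t=\beta\mu(\beta+\beta\mu)\le3\ell\,s(t)$. ∎

Concavity and $s(0)=0$ imply that $s$ is subadditive, and that $s(ct)\ge c\,s(t)$ for $0\le c\le1$.

### A.2. An orthonormal basis

Let $\mathrm{He}_n$ be the probabilists' Hermite polynomials. For $t>0$ and $n\ge0$ define
$$\phi_n(y)\equiv\frac{\nu^{1/4}}{\sqrt{n!}}\,\mathrm{He}_n(\sqrt\nu\,y)\,e^{-\mu y^2/2},\qquad p_n\equiv\frac{\mu^n}{(1+\mu)^{n+1}} .$$
The $\phi_n$ form an orthonormal basis of $L^2(\rho)$. The $p_n$ are geometric probabilities with mean $\mu$ and variance $t$. Hermite's equation and Mehler's formula (see [16, Section 4.3.1] for the latter in this form) give
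$$-\phi_n''+y\phi_n'+t(y^2-2)\phi_n=\nu(n-\mu)\phi_n,\qquad \sum_np_n\phi_n(y)\phi_n(y')=e^{-t(y-y')^2/2}.\tag{A.1}$$
The series converges locally uniformly for complex arguments, so it may be differentiated termwise.

Given $t_1,\dots,t_d>0$, let $\phi_\alpha$ and $p_\alpha$, for $\alpha\in\mathbb N_0^d$, be the corresponding products. Set $S\equiv\sum_js(t_j)$ and $\Gamma\equiv\operatorname{diag}(t_j)$. Then
$$-\ln p_\alpha=S+\sum_j\beta_j(\alpha_j-\mu_j).\tag{A.2}$$
Differentiating (A.1) shows that, at every point,
$$\sum_\alpha p_\alpha\phi_\alpha^2=1,\qquad\sum_\alpha p_\alpha\nabla\phi_\alpha(\nabla\phi_\alpha)^T=\Gamma,\qquad\sum_\alpha p_\alpha(\partial_j^2\phi_\alpha)^2=3t_j^2 .\tag{A.3}$$

### A.3. Gaussian inequalities and smoothing

We use standard facts from [3]. The Poincaré inequality states that $\operatorname{Var}(u)\le\operatorname{trace}E(u)$. An $L$-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2L^2)}$. Hence its fourth central moment is at most $16L^4$.

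For a matrix $K\succeq0$ and a standard Gaussian vector $\mathbf Z$, the Ornstein–Uhlenbeck operator is
$$P_Ku(\mathbf y)\equiv\mathbb E\,u\big(e^{-K}\mathbf y+(I-e^{-2K})^{1/2}\mathbf Z\big).$$
It does not increase the $L^2$ norm, the supremum norm or the Lipschitz constant. It equals $e^{-\mathcal L}$, where $\mathcal L$ is the self-adjoint operator with quadratic form $\operatorname{trace}(KE(u))$. The spectral theorem, with $(1-e^{-x})^2\le x$ and $xe^{-2x}\le\min\{x,1\}$, gives
$$\|u-P_Ku\|^2\le\operatorname{trace}(KE(u)),\qquad\operatorname{trace}(KE(P_Ku))\le\min\{\operatorname{trace}(KE(u)),\ \|u\|^2\}.\tag{A.4}$$

For $P=P_{\sigma I}$ we have $\nabla Pu=e^{-\sigma}P\nabla u$, and therefore $E(Pu)\preceq E(u)$. Moreover,
$$\|\nabla Pu(\mathbf y)\|_2\le\frac{\sup|u|}{\sqrt{2\sigma}},\qquad (Pu(\mathbf y))^2\le P(u^2)(\mathbf y')\,\exp\Big(\frac{\|\mathbf y-\mathbf y'\|_2^2}{2\sigma}\Big).\tag{A.5}$$
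The first inequality follows by differentiating the Gaussian kernel. The second is Wang's Harnack inequality [18], which here is Cauchy–Schwarz applied to the ratio of two Gaussian kernels.

## Appendix B. Proof of Theorem 3.2

We first enforce a Lipschitz bound while almost preserving a bound on $E(u)$ (Lemma B.1). Then we limit the information in one evaluation (Lemma B.2). Finally we apply both steps to a random field. Bounding randomized algorithms through a Gaussian average is classical [6].

Throughout this appendix,
$$\theta\equiv\eta/40,\qquad M\equiv5/\theta,\qquad c\equiv\frac{\theta^6}{16M^2}\,e^{-8M^2/\theta^4}.$$

### B.1. Enforcing the Lipschitz bound

The first step of the next proof is a Lipschitz approximation in the spirit of [2]. It may destroy the bound on $E(u)$, which the second step restores.

**Lemma B.1.** *Suppose that*

1. *$\Sigma$ is a positive definite $d\times d$ matrix with $\operatorname{trace}\Sigma\le q$.*
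2. *$u:\mathbb R^d\to[-M,M]$ is Lipschitz, with $E(u)\preceq\Sigma$.*
3. *The excess $r\equiv(\|\nabla u\|_2-\sqrt q)_+$ satisfies $\|r\|^2\le cq$.*

*Then there is a smooth $v:\mathbb R^d\to[-M,M]$ with $\|u-v\|\le4\theta$ and $E(v)\preceq(1+\theta)^2\Sigma$, such that everywhere*
$$\|\nabla v\|_2\le(1+\theta)\sqrt q,\qquad\|\nabla^2v\|_2\le2q/\theta .$$

*Proof.*

*A Lipschitz approximation.* Set $P=P_{\sigma I}$ with $\sigma=\theta^4/(4q)$, and $u_1=Pu$. Then $\|u-u_1\|\le\theta^2/2$ by (A.4), and $\|\nabla u_1\|_2\le\sqrt q+Pr$ pointwise. Define
$$\Omega\equiv\{\mathbf y:\ P(r^2)(\mathbf y)\le\theta^2q\,e^{-8M^2/\theta^4}\}.$$
Since $P$ preserves integrals, Markov's inequality bounds the probability of the complement of $\Omega$ by $\theta^4/(16M^2)$.

By (A.5), $Pr\le\theta\sqrt q$ at all points within distance $2M/\sqrt q$ of $\Omega$. So $u_1$ satisfies the Lipschitz condition with constant $(1+\theta)\sqrt q$ for pairs of points of $\Omega$ within this distance. It does so for all other pairs because $|u_1|\le M$.

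Extend $u_1$ from $\Omega$ to $\mathbb R^d$ with the same Lipschitz constant, and clip the extension to $[-M,M]$. The result $u_2$ agrees with $u_1$ on $\Omega$. Hence $\|u_1-u_2\|\le\theta^2/2$, and $\|u-u_2\|\le\theta^2$.

*Restoring the matrix bound.* Let $\mathcal V$ be the set of $(1+\theta)\sqrt q$-Lipschitz functions $w$ with $|w|\le M$ and $\|w-u\|\le2\theta$. It is convex, and compact in $L^2(\rho)$ by the Arzelà–Ascoli theorem and dominated convergence. The set $\mathcal K\equiv\{K\succeq0:\operatorname{trace}(K\Sigma)=\theta^2\}$ is also convex and compact.

For $K\in\mathcal K$ take $w=P_Ku_2=P_Ku+P_K(u_2-u)$. By (A.4),
$$\|w-u\|\le\theta+\theta^2,\qquad\sqrt{\operatorname{trace}(KE(w))}\le\theta+\theta^2 .$$
In particular $w\in\mathcal V$.

The function $\operatorname{trace}(KE(w))$ is linear in $K$, and convex and lower semicontinuous in $w$. By the minimax theorem [17], the minimum over $\mathcal V$ and the maximum over $\mathcal K$ can be exchanged. Thus a single $u_3\in\mathcal V$ satisfies
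$$\operatorname{trace}(KE(u_3))\le(1+\theta)^2\operatorname{trace}(K\Sigma)\qquad\text{for all }K\in\mathcal K .$$
Taking $K$ of rank one gives $E(u_3)\preceq(1+\theta)^2\Sigma$.

*Smoothing.* Set $v=P_{\sigma'I}u_3$ with $\sigma'=\theta^2/q$. This preserves the three bounds on the values, the gradient and $E(u_3)$. By (A.4), $\|v-u_3\|\le2\theta$. The first inequality in (A.5), applied to directional derivatives of $u_3$, gives the bound on the Hessian. ∎

### B.2. Limiting the information in one evaluation

A real number can encode arbitrarily much. We therefore round the functions locally, so that every evaluation has finitely many possible answers. The shifted grids below are a standard device from dimension theory.

**Lemma B.2.** *Let $1\le d\le k$ and $1\le q\le L^2/\epsilon$. To every smooth $v$ on $\mathbb R^d$ with*
$$|v|\le M,\qquad\|\nabla v\|_2\le2\sqrt q,\qquad\|\nabla^2v\|_2\le2q/\theta$$
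*one can assign a smooth $G$ such that:*

1. *$|G-v|\le\theta/\sqrt k$ and $\|\nabla G-\nabla v\|_2\le\theta/\sqrt k$ everywhere.*
2. *At each point, all these functions $G$ together have at most $\exp(C_\eta k^2\ell)$ different germs.*

*Proof.* Set $\omega=\theta^2/(34k^5q)$. Consider the $d+1$ grids of cubes of side $\omega$ obtained by shifting the standard grid by $\frac{i\omega}{d+1}(1,\dots,1)$, for $0\le i\le d$.

Each coordinate of a point is closer than $\omega/(2d+2)$ to a grid hyperplane in at most one of the grids. Hence, in at least one grid, the point has distance at least $\omega/(2d+2)$ from the boundary of its cube.

For each cube $Q$ choose a smooth function $0\le b_Q\le1$, supported in the interior of $Q$, that equals 1 at all such points of $Q$. A product of one-dimensional cutoffs achieves $\|\nabla b_Q\|_2\le8d^2/\omega$. Then $\sum_Qb_Q\ge1$, and the partition of unity $\chi_Q\equiv b_Q/\sum_{Q'}b_{Q'}$ satisfies
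$$\sum_Q\|\nabla\chi_Q\|_2\le32d^3/\omega .$$
Every point has a neighbourhood that meets at most $d+1$ of the supports.

Let $a_Q$ be the affine Taylor polynomial of $v$ at the centre of $Q$. Round its value at the centre to a multiple of $\omega^2$, and its slopes to multiples of $\omega$. On $Q$ we then have
$$|a_Q-v|\le dq\omega^2/\theta,\qquad\|\nabla a_Q-\nabla v\|_2\le2dq\omega/\theta .$$
Define $G\equiv\sum_Q\chi_Qa_Q$. Since
$$\nabla(G-v)=\sum_Q\chi_Q\,\nabla(a_Q-v)+\sum_Q(a_Q-v)\,\nabla\chi_Q,$$
both errors in item 1 are at most $34d^4q\omega/\theta\le\theta/\sqrt k$.

A germ of $G$ is determined by at most $d+1$ of the $a_Q$. Each $a_Q$ has at most $(2M/\omega^2+3)(4\sqrt q/\omega+3)^d$ possible values. This gives item 2. ∎

### B.3. Proof of the theorem

*Parameters.* Set
$$\epsilon_1=\frac{\epsilon}{1-20\theta},\qquad\epsilon_2=(1+3\theta)^2\epsilon_1,\qquad t_j=\frac{\lambda_j}{\epsilon_2},\qquad q=\frac{(1+\theta)L^2}{\epsilon_2}.$$
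Assumptions 1.1 give $(1+\theta)\sum_jt_j\le q\le L^2/\epsilon$ and $t_j\le q/j$.

We retain only the coordinates in
$$J\equiv\{j\le k:\ j\ge6/c,\ t_j\ge1/k\},$$
and use Section A.2 with $(t_j)_{j\in J}$ and $d=|J|$. By Lemma A.1, the omitted coordinates contribute at most $(12/c+2)\ell$ to $\sum_{j\le k}s(t_j)$. Also $\epsilon/\epsilon_2\ge1-26\theta$. Therefore $S\ge(1-26\theta)H_k(\epsilon)-C_\eta\ell$. Define $D$ by
$$\ln D\equiv(1-\theta)S-2\ell/\theta^2 .$$
Then $\ln D\ge(1-\eta)H_k(\epsilon)-C_\eta\ell$, so it suffices to show $\ln N(\epsilon)\ge\ln D-C_\eta\ell$.

This is trivial if $D<48k^3/\theta^3$, so assume the opposite. Then $J$ is nonempty. Also $q\ge1$, since otherwise concavity would give $S\le k\,s(1/k)\le2\ell$ and $D<1$.

*The random field.* Regard $\alpha$ as random with probabilities $p_\alpha$. By (A.2) and Lemma A.1, $-\ln p_\alpha$ has mean $S$ and variance $\sum_j\beta_j^2t_j\le3\ell S$. Chebyshev's inequality bounds the probability of $p_\alpha>1/D$ by
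$$\frac{3\ell S}{(\theta S+2\ell/\theta^2)^2}\le\frac{3\theta}8 .$$
Hence there is a finite set $A$ of multi-indices with
$$p_\alpha\le1/D\quad(\alpha\in A),\qquad\sum_{\alpha\in A}p_\alpha\ge1-\theta.\tag{B.1}$$
With independent $\mathcal N(0,1)$ variables $\xi_\alpha$, define
$$F\equiv\sum_{\alpha\in A}\sqrt{p_\alpha}\,\xi_\alpha\phi_\alpha,$$
and let $u$ be $F$ clipped to $[-M,M]$. By (A.3), at each point $F$ has variance at most 1, and $\nabla F$ has covariance at most $\Gamma$. We show that each of three properties fails with probability at most $1/6$.

*First property: $E(F)\preceq(1+\theta)\Gamma$.* Let $B_j$ be the linear map $\xi\mapsto\partial_jF\in L^2(\rho)$. Then $E(F)_{ij}=\xi^TB_i^*B_j\xi$, and
$$\operatorname{Var}\big(E(F)_{ij}\big)\le2\|B_i^*B_j\|_F^2\le2\,\|B_i^*B_i\|_F\,\|B_j^*B_j\|_F .$$
The operator $\mathcal L_j\equiv-\partial_j^2+y_j\partial_j$ satisfies $\langle\mathcal L_j\phi,\psi\rangle=\langle\partial_j\phi,\partial_j\psi\rangle$ and $\|\mathcal L_j\phi\|^2=\|\partial_j\phi\|^2+\|\partial_j^2\phi\|^2$. From (B.1), Bessel's inequality, (A.3) and $t_j\ge1/k$ we obtain
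$$\|B_j^*B_j\|_F^2=\sum_{\alpha,\alpha'\in A}p_\alpha p_{\alpha'}\langle\mathcal L_j\phi_\alpha,\phi_{\alpha'}\rangle^2\le\frac1D\sum_\alpha p_\alpha\|\mathcal L_j\phi_\alpha\|^2=\frac{t_j+3t_j^2}D\le\frac{4k\,t_j^2}D .$$
Thus every entry of $\Gamma^{-1/2}E(F)\Gamma^{-1/2}$ has variance at most $8k/D$, while the mean of this matrix is at most $I$. Markov's inequality for the squared Frobenius norm of the deviation bounds the failure probability by $8k^3/(\theta^2D)\le1/6$.

*Second property: $\|F-u\|\le\theta$.* Pointwise $(F-u)^2\le F^4/M^2$, so $\mathbb E\|F-u\|^2\le3/M^2$. The failure probability is at most $3/25$.

*Third property: $\|(\|\nabla F\|_2-\sqrt q)_+\|^2\le cq$.* At each point, $\|\nabla F\|_2$ has mean at most $\sqrt q$. By the Poincaré inequality in $\xi$, its variance is at most $\max_{j\in J}t_j\le cq/6$. Integration and Markov's inequality give the claim.

*The hard functions.* The event $\mathcal G$ that all three properties hold has probability at least $1/2$. Clipping multiplies the gradient by 0 or 1 almost everywhere. So on $\mathcal G$ we may apply Lemma B.1 to $u$ with $\Sigma=(1+\theta)\Gamma$, followed by Lemma B.2. The resulting function $G$ satisfies $\|G-F\|\le6\theta$ and
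$$\|\nabla G\|_2\le(1+2\theta)\sqrt q,\qquad E(G)\preceq\big((1+\theta)^{3/2}+\theta\big)^2\Gamma\preceq(1+3\theta)^2\Gamma .$$
The matrix bound uses $I/k\preceq\Gamma$.

To make the choice of $G$ measurable, fix a dense sequence of coefficient vectors in $\mathcal G$. For each $\xi\in\mathcal G$, use the function $G$ of the first member whose field is within $\theta$ of $F$. Then $\|G-F\|\le7\theta$.

Define $f(\mathbf x)\equiv\sqrt{\epsilon_1}\,G\big((x_j)_{j\in J}\big)$. Since $(1+2\theta)^2(1+\theta)\le(1+3\theta)^2$, we have $\|\nabla f\|_2\le L$. Also $E(f)\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Thus $f\in\mathcal F$, and $f$ has the additional properties stated in the theorem.

*No fixed surface is close to the field.* Regard $F$ as a function on $\mathbb R^m$. Fix $g\in L^2(\rho)$ and set $g_\alpha=\langle g,\phi_\alpha\rangle$. Bessel's inequality gives $\|F-g\|^2\ge\sum_{\alpha\in A}(\sqrt{p_\alpha}\,\xi_\alpha-g_\alpha)^2$. By (B.1),
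$$\mathbb E\,e^{-\theta D\|F-g\|^2}\le\prod_{\alpha\in A}(1+2\theta Dp_\alpha)^{-1/2}\le\prod_{\alpha\in A}e^{-\theta(1-\theta)Dp_\alpha}\le e^{-\theta(1-2\theta)D}.$$
Hence
$$\mathbf{Prob}\big[\|F-g\|^2\le1-3\theta\big]\le e^{-\theta^2D}.\tag{B.2}$$

*Counting outputs.* Suppose an algorithm makes $N$ evaluations, where $N\,C_\eta k^2\ell\le\theta^2D/2$ for the constant of Lemma B.2. Fix its random numbers. Even if each evaluation returns the whole germ of $f$, the algorithm has at most $e^{\theta^2D/2}$ possible outputs $h$ on the hard functions.

Apply (B.2) to $g=h/\sqrt{\epsilon_1}$ for all of these outputs. Conditionally on $\mathcal G$, with probability at least $1-2e^{-\theta^2D/2}\ge1-\theta$, the actual output satisfies
$$\|f-h\|\ge\sqrt{\epsilon_1}\,\big(\sqrt{1-3\theta}-7\theta\big)\ge\sqrt{\epsilon_1}\,(1-9\theta).$$
So the conditional mean of $\|f-h\|^2$ is at least $(1-19\theta)\epsilon_1>\epsilon$. Averaging over the random numbers of the algorithm shows that some hard $f$ has $\mathbb E\|f-h\|^2>\epsilon$.

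Therefore $N(\epsilon)>\theta^2D/(2C_\eta k^2\ell)$, which gives $\ln N(\epsilon)\ge\ln D-C_\eta\ell$. ∎

## Appendix C. Proof of Theorem 3.3

### C.1. The approximation space

**Lemma C.1.** *Let $t_1,\dots,t_k>0$, $S=\sum_js(t_j)$, $0<\eta\le1/4$ and $0<\epsilon_0\le L^2$. There is a subspace $\mathcal U$ of $L^2(\rho)$ on $\mathbb R^k$ that contains the constants and satisfies*
$$\ln\dim\mathcal U\le(1+2\eta)S+\frac2\eta\ln\frac{4L^2}{\eta\epsilon_0}+2,$$
*with the following property. If $g$ is a random $L$-Lipschitz function with $\mathbb E\|\partial_jg\|^2\le\epsilon_0t_j$ for all $j$, then $\mathbb E\operatorname{dist}(g,\mathcal U)^2\le\epsilon_0$.*

*Proof.* Set $w_j\equiv\beta_jt_j/\nu_j$. Then $w_j\le\beta_j\mu_j\le\min\{1,s(t_j)\}$, so $W\equiv\sum_jw_j\le S$. Define
$$Z(\mathbf y)\equiv\sum_jw_j(y_j^2-1),\qquad R\equiv2\eta W+\frac2\eta\ln\frac{4L^2}{\eta\epsilon_0}.$$
On the functions $u$ with $u,\ \partial_ju,\ y_ju\in L^2(\rho)$ for all $j$, consider the quadratic forms
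$$\mathfrak a(u)\equiv\sum_j\frac{w_j}{t_j}\|\partial_ju\|^2+\int Z\,u^2\rho,\qquad\mathfrak b(u)\equiv\sum_j\frac{w_j}{t_j}\|\partial_ju\|^2+\int(Z-R)_+\,u^2\rho .$$

*Dimension.* The form $\mathfrak a$ belongs to a sum of harmonic oscillators. By (A.1) and (A.2), it has eigenfunctions $\phi_\alpha$ with eigenvalues $-\ln p_\alpha-S+W$.

Since $-R\le(Z-R)_+-Z\le W$, the nonnegative form $\mathfrak b$ is a bounded perturbation of $\mathfrak a$. So it has discrete spectrum, and $\mathfrak b(u)\ge\mathfrak a(u)-R\|u\|^2$.

Let $\mathcal U_0$ be spanned by the eigenfunctions of $\mathfrak b$ with eigenvalues at most $W+1$. The min-max principle and $\sum_\alpha p_\alpha=1$ give
$$\dim\mathcal U_0\le\#\{\alpha:\ p_\alpha\ge e^{-(S+R+1)}\}\le e^{S+R+1}.$$
Let $\mathcal U$ be spanned by $\mathcal U_0$ and the constants. It has the stated dimension bound.

*Error.* Let $u=g-\int g\rho$. Since $\mathfrak b$ is nonnegative, the spectral theorem gives
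$$\operatorname{dist}(g,\mathcal U)^2\le\frac{\mathfrak b(u)}{W+1}.$$
For $0\le x\le1/4$ we have $-x-\frac12\ln(1-2x)\le2x^2$. Hence $\int e^{\eta Z}\rho\le e^{2\eta^2W}$. Together with $x_+^2\le e^{\eta x}/\eta^2$, this implies
$$\|(Z-R)_+\|\le\frac1\eta\,e^{\eta^2W-\eta R/2}=\frac{\epsilon_0}{4L^2}.$$
By Section A.3, $\|u^2\|\le4L^2$. Cauchy–Schwarz now bounds the integral in $\mathfrak b(u)$ by $\epsilon_0$. Thus $\mathbb E\,\mathfrak b(u)\le\epsilon_0W+\epsilon_0$, as required. ∎

### C.2. Proof of the theorem

*The subspace.* Write $E=E(f)$ and $\Delta=\|\widehat E-E\|_2$. Independence gives $\mathbb E\|\widehat E-E\|_F^2\le L^4/n_1$, so $2\,\mathbb E\Delta\le\eta\epsilon/k$.

By Weyl's inequality, the $j$th column $\hat{\mathbf v}_j$ of $\widehat V_1$ has a Rayleigh quotient $\hat{\mathbf v}_j^TE\hat{\mathbf v}_j$ within $2\Delta$ of the $j$th eigenvalue of $E$. Consequently
$$\mathbb E\,\hat{\mathbf v}_j^TE\hat{\mathbf v}_j\le\epsilon_0t_j,\qquad\mathbb E\operatorname{trace}(\widehat V_2^TE\widehat V_2)\le\sum_{j>k}\lambda_j+2k\,\mathbb E\Delta\le2\eta\epsilon .$$

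*The best surface in $\mathcal U$.* The function $g(\mathbf y)\equiv\int f(\widehat V_1\mathbf y+\widehat V_2\mathbf z)\rho(\mathbf z)\,d\mathbf z$ is $L$-Lipschitz. Jensen's inequality gives $\|\partial_jg\|^2\le\hat{\mathbf v}_j^TE\hat{\mathbf v}_j$.

Identify functions of $\mathbf y$ with functions of $\mathbf x$ through $\mathbf y=\widehat V_1^T\mathbf x$. The Poincaré inequality in $\mathbf z$ gives $\|f-g\|^2\le\operatorname{trace}(\widehat V_2^TE\widehat V_2)$. Let $\Pi$ be the orthogonal projector onto $\mathcal U$. Since $f-g$ is orthogonal to all functions of $\mathbf y$, Lemma C.1 yields
$$\mathbb E\|f-\Pi f\|^2\le2\eta\epsilon+\epsilon_0=(1-2\eta)\epsilon .$$

*The training points.* Because $\mathcal U$ contains the constants, $\kappa>0$. Condition on everything before a given round of step 4.

The correction lies in $\mathcal U$ and has mean $\Pi(f-h)=\Pi f-h$. It is the average of $T$ independent terms, each with expected squared norm $D\|f-h\|^2$. Hence the new surface satisfies
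$$\mathbb E\|f-h_{\rm new}\|^2\le\|f-\Pi f\|^2+\eta\,\|f-h\|^2 .$$
The initial expected error is $2\operatorname{Var}(f)\le2L^2$. After $n=1+\lceil\ln(2L^2/\epsilon)\rceil$ rounds,
$$\mathbb E\|f-h\|^2\le\frac{1-2\eta}{1-\eta}\,\epsilon+2L^2\eta^n\le(1-\eta)\epsilon+\eta\epsilon=\epsilon .$$

*The cost.* We have $t_j\le\lambda_j/\epsilon_0+1/k$. Lemma A.1 and subadditivity give
$$S\le\frac{H_k(\epsilon)}{1-4\eta}+2\ell .$$
For $\eta\le1/8$ we have $(1+2\eta)/(1-4\eta)\le1+12\eta$. So Lemma C.1 gives $\ln D\le(1+12\eta)H_k(\epsilon)+C_\eta\ell$.

The algorithm makes $N=n_1+1+n\lceil D/\eta\rceil$ evaluations, and both $\ln n_1$ and $\ln n$ are at most $C_\eta\ell$. This proves the bound on $\ln N$. ∎
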